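# Exact Recovery and Linear Convergence of ADMM for Isotropic TV Norm Compressed Sensing with Equispaced Radial Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that isotropic Total Variation (TV) minimization recovers an $n\times n$ phantom exactly from its Fourier coefficients on $L$ equispaced radial lines, when $n$ is large and $\sqrt n(\log n)^{C}\le L\le n$. The phantom is a fixed sum of ellipses crossing transversally, such as the Shepp–Logan phantom, or of convex shapes from a larger class. Neither the mask nor the image is random. The exponent $1/2$ is optimal: recovery fails for large $n$ if $L\le c\sqrt n$ and $L$ is not divisible by four. In the recovery range, ADMM converges linearly for every step size, and the principal angle in its local rate satisfies $\sin^2\theta_1\approx L/n$ up to a logarithm. The results are asymptotic in $n$ and do not certify any particular resolution.

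## 1 Introduction

### 1.1 The Isotropic TV Norm Compressed Sensing with Radial Lines

Let $u_*$ be a real periodic image with $N=n^2$ pixels, whose unitary discrete Fourier transform is known on a set $\Omega\subset\mathbb Z^2\cap(-n/2,n/2]^2$. One tries to recover it by solving
$$\min_u\ \|u\|_{TV}:=\sum_x|\mathcal Ku(x)|\quad\text{subject to}\quad \hat u(k)=\hat u_*(k),\ \ k\in\Omega. \tag{1.1}$$
Here $\mathcal Ku(x)=(u(x+e_1)-u(x),\,u(x+e_2)-u(x))$ and $|\cdot|$ is the Euclidean norm.

Candès, Romberg and Tao [4] opened their paper with an experiment in which (1.1) recovers the Shepp–Logan phantom exactly from 22 radial lines with $n=512$. Their theorems, however, concern frequencies drawn at random. The ADMM rate of Gil Torres, Jacobs and Zhang [9] rests on the same hypothesis, while MRI and tomography acquire frequencies along lines or curves. We analyze the mask of the experiment itself.

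**Definition 1.1.** Let $\omega_\alpha=(\cos\alpha,\sin\alpha)$ and $\alpha_j=j\pi/L$. We call $\Omega$ a *radial mask with $L$ lines* if:

- it contains every $k$ with $|k|_\infty<n/2$ within distance $1/3$ of one of the lines $\mathbb R\omega_{\alpha_j}$;
- all of its points are within distance $1$ of these lines.

Rounding each line to the nearest grid points gives such a mask.

### 1.2 ADMM for TV Norm Minimization

Let $Au=\hat u|_\Omega$, $v_*=\mathcal Ku_*$ and $V=\mathcal K\ker A$. Let $P$ be the orthogonal projection onto $V$, and $Q=I-P$. ADMM for (1.1) with step size $1/\tau$ is equivalent to the Douglas–Rachford iteration (see [9])
$$v_k=S_\tau(q_k),\qquad q_{k+1}=q_k-v_k+v_*+P(2v_k-q_k-v_*), \tag{1.2}$$
where $S_\tau$ is pixelwise shrinkage. The iterates converge to a point $q_*$ of the fixed point set $\mathrm{Fix}$ [16].

The ADMM image $u_{k+1}$ is the feasible image with gradient $v_*+P(2v_k-q_k-v_*)$. The map $2S_\tau-I$ is nonexpansive. So if $u_*$ is the unique minimizer, then $\|\mathcal K(u_{k+1}-u_*)\|_2\le\operatorname{dist}(q_k,\mathrm{Fix})$.

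Let $S$ be the support of $v_*$, and let $\theta_1$ be the smallest principal angle between $V$ and the vector fields supported on $S$. The limit $q_*$ is *interior* if $|q_*(x)|<\tau$ for all $x\notin S$. For random masks, interior limits and small $\tau$, the local rate proven in [9] is $\cos\theta_1+2\tau/\min_S|v_*|$.

### 1.3 The Main Result: Recovery from About $\sqrt n$ Equispaced Lines

**Assumption 1.1.** The image is $u_*(x)=U(x/n)$ for $x\in\{0,\dots,n-1\}^2$. Here $U=\sum_i c_i1_{E_i}$ is a fixed nonempty finite sum, with $c_i\ne0$ and compact convex sets $E_i\subset(0,1)^2$. Each boundary is traversed once by a trigonometric polynomial $\gamma_i$ of degree at most $d$, with $\gamma_i'\times\gamma_i''>0$. Two boundaries meet only transversally, and no three have a common point.

Ellipse phantoms, such as the Shepp–Logan phantom, are the case $d=1$. The constants $c,C,n_0$ below are positive and depend only on $U$.

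**Theorem 1.1.** *Under Assumption 1.1, let $n\ge n_0$ and let $\Omega$ be a radial mask with $L$ lines.*

1. *If $\sqrt n(\log n)^{84d}\le L\le n$, then $u_*$ is the unique minimizer of (1.1). Every feasible $u$ satisfies $\|u\|_{TV}-\|u_*\|_{TV}\ge c\|u-u_*\|_{TV}$.*
2. *If $L\le c\sqrt n$ and $4\nmid L$, then $u_*$ is not a minimizer of (1.1).*

Thus the least $L_0$ such that recovery holds for all $L_0\le L\le n$ is $n^{1/2+o(1)}$. This corresponds to about $n^{3/2}$ frequencies, although $|S|$ has order $n$. In particular, 22 lines fail at all sufficiently high resolutions.

**Theorem 1.2.** *Under the hypotheses of Theorem 1.1(1), the following hold.*

1. $cL/n\le\sin^2\theta_1\le C(L/n)\log n$.
2. *For every $\tau,R>0$ there is $c'=c'(U,\tau,R)>0$ such that $\|q_0\|_2\le Rn$ implies*
$$\operatorname{dist}(q_k,\mathrm{Fix})\le(1-c'/N)^k\operatorname{dist}(q_0,\mathrm{Fix})\qquad\text{for all }k\ge0.$$
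3. *For every $\tau>0$, if the limit $q_*$ is interior, then for all large $k$,*
$$\operatorname{dist}(q_{k+1},\mathrm{Fix})\le\Big(1-\frac{cL}{(1+\tau)n}\Big)\operatorname{dist}(q_k,\mathrm{Fix}).$$

### 1.4 Related Work, Contributions and Outline

In [1, 4, 14, 19], TV recovery was proven for individually drawn random frequencies. Random blocks of frequencies were treated in [3], and random Radon angles for wavelet-sparse images in [2]. In [8], point sources were recovered from radial lines. For regular tomographic sampling, the relation between gradient sparsity and the number of views was studied empirically in [12]. We know of no earlier proof that (1.1) recovers curved edges from an undersampled equispaced radial mask.

The aliasing of filtered backprojection was analyzed in [13, 20], and exponential sums appear in this context in Katsevich's work. It is known that the discrete TV norm overestimates sharp edges along one diagonal [5]. This is the source of Theorem 1.1(2).

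Local rates of ADMM were obtained in [6, 7, 9, 15], and the passage from an error bound to a linear rate is standard [18]. We also use the idea of an inexact dual certificate [10].

The main contribution is Theorem 1.1(1), which has two ingredients. First, a discrete form of the trace inequality for functions of bounded variation shows that a certificate accurate to a small constant is enough. Second, one filtered backprojection of the normalized gradient is such a certificate. Its error comes from the interaction of two grids, the pixels and the angles. We show that they cannot resonate, because a nonconstant harmonic function cannot be constant on the boundary of a convex body.

Section 2 defines the backprojection, and Section 3 bounds its aliasing error. Section 4 proves the theorems, and Section 5 lists what remains open. Two lemmas are proven in the Appendix.

## 2 Preliminaries

### 2.1 Notation and Preliminaries

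For a vector field $h$, $\|h\|_p$ is the $\ell^p$ norm of $|h(x)|$, and $h_S$ is its restriction to $S$. We write $\mathrm e(t)=e^{2\pi it}$, and $\check\phi$ for the inverse Fourier transform. Except in Section 4.3, $L$ is in the range of Theorem 1.1(1). Define
$$y=v_*/|v_*|\ \text{ on }S,\quad y=0\ \text{ off }S,\qquad \Lambda=L/\sqrt n,\qquad r_0=\sqrt{n\Lambda}\le L.$$
By convexity, a disc of radius $r\ge1$ contains $O(r)$ pixels within a bounded distance of the curves $n\partial E_i$. In particular, it contains $O(r)$ pixels of $S$.

We use the following known results. In (a) and (b), $\Pi$ is a real trigonometric polynomial in $t/n'$ of degree at most $k$, $J$ is an interval, and constants may depend on $k$ and $j$.

- **(a)** (Turán–Nazarov [17]) If $E\subset J$, then $\max_J|\Pi|\le(C|J|/|E|)^{2k}\sup_E|\Pi|$.
- **(b)** If $|J|\le n'$, then $\max_J|\Pi^{(j)}|\le C|J|^{-j}\max_J|\Pi|$. This is Markov's inequality after the tangent half-angle substitution.
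- **(c)** (van der Corput [21, Ch. VIII]) If $\Phi'$ is monotone and $|\Phi'|\ge\lambda$ on $J$, then $|\int_Jge^{i\Phi}|\le C\lambda^{-1}(\sup|g|+\operatorname{Var}g)$.
- **(d)** (Hörmander [11]) A polynomial that is positive on $\mathbb R^2$ is bounded below by $c(1+|\xi|)^{-C}$.

Applying (a) on each component of $\{|\Pi|\le b\}\cap J$ gives, for $0<a\le b\le\max_J|\Pi|$,
$$|\{|\Pi|\le a\}\cap J|\le C(a/b)^{1/(2k)}\,|\{|\Pi|\le b\}\cap J|. \tag{2.1}$$

### 2.2 Filtered Backprojection on the Mask

Fix an even $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le1$ and $\varphi=1$ near $0$. For $0<\epsilon<1/4$, let $b(s)=\sum_{j\in\mathbb Z}\varphi((s-\frac12-j)/\epsilon)$. Define
$$\chi(\xi)=(1-b(\xi_1))(1-b(\xi_2))-\varphi(\xi_1/\epsilon)\varphi(\xi_2/\epsilon)$$
on $[-\frac12,\frac12]^2$, and $\chi=0$ elsewhere. Then $\chi$ is smooth, $0\le\chi\le1$, and $\chi$ vanishes near the origin and near the boundary of the square. We always take $n$ large in terms of $\epsilon$.

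Fix an even $\phi\in C_c^\infty(-\frac13,\frac13)$ with $\phi\ge0$ and $\int\phi=1$. Set
$$g_\alpha(k)=|k\cdot\omega_\alpha|\,\chi\Big(\frac{(k\cdot\omega_\alpha)\omega_\alpha}{n}\Big)\phi(k\cdot\omega_\alpha^\perp),\qquad g=\frac\pi L\sum_{j=0}^{L-1}g_{\alpha_j},\qquad \bar g=\int_0^\pi g_\alpha\,d\alpha.$$
Let $T$ and $\bar T$ be the Fourier multipliers $g$ and $\bar g$, acting on each component of a field. Both are real and symmetric. Since $g$ is supported in $\Omega$,
$$Th=0\qquad\text{for all }h\in V. \tag{2.2}$$
The substitution $s=k\cdot\omega_\alpha^\perp$ gives, for integer $k$,
$$0\le\bar g\le1,\qquad|\bar g(k)-\chi(k/n)|\le C_\epsilon/n. \tag{2.3}$$

Let $F(\alpha,s_1,s_2)$ be smooth, $2\pi$-periodic in $\alpha$, and Schwartz in $(s_1,s_2)$. We write $\|F\|$ for a Schwartz seminorm of sufficiently high order. For $z\in\mathbb R^2$ put $f_z(\alpha)=F(\alpha,\omega_\alpha\cdot z,\omega_\alpha^\perp\cdot z/n)$, and
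$$G_F(z)=\frac1{2L}\sum_{j=0}^{2L-1}f_z(\alpha_j),\qquad\bar G_F(z)=\frac1{2\pi}\int_0^{2\pi}f_z(\alpha)\,d\alpha.$$
By Poisson summation, the convolution kernels of $T$ and $\bar T$ are the $n$-periodizations of $G_F$ and $\bar G_F$ for
$$F(\alpha,s_1,s_2)=\pi\check\phi(s_2)\int|\rho|\,\chi(\rho\omega_\alpha)\,\mathrm e(\rho s_1)\,d\rho. \tag{2.4}$$

### 2.3 The Angular Expansion

Write $z=r\omega_\vartheta$ and expand $f_z$ in a Fourier series. For any $F$ as above,
$$G_F(z)=\sum_{l\in\mathbb Z}a_l(z)e^{2iLl\vartheta},\qquad a_l(z)=\frac1{2\pi}\int_0^{2\pi}F\Big(\vartheta+\beta,r\cos\beta,-\frac{r\sin\beta}n\Big)e^{2iLl\beta}d\beta,$$
and $a_0=\bar G_F$. For every $M$,
$$|a_l|+|r\partial_ra_l|+|\partial_\vartheta a_l|\le\frac{C_M\|F\|}{1+r}\Big(1+\frac{L|l|}{1+r}\Big)^{-M}\Big(1+\frac rn\Big)^{-M}. \tag{2.5}$$

Indeed, the factor $F(\cdots)$ in the integral is at most $C\|F\|(1+r|\cos\beta|)^{-2}(1+r/n)^{-M}$. Each derivative in $\beta$ costs a factor $C(1+r)$, so integration by parts gives the bound for $a_l$. The operators $r\partial_r$ and $\partial_\vartheta$ only replace $F$ by another function of the same class.

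Summing (2.5) over $l\neq0$ gives
$$|G_F(z)-\bar G_F(z)|\le C\|F\|L^{-1}(1+|z|/n)^{-3}. \tag{2.6}$$

**Lemma 2.1.**

1. *The kernel of $I-\bar T$ has sup norm at most $C\epsilon$ and $\ell^2$ norm at most $C\sqrt\epsilon$.*
2. *The kernel of $T-\bar T$ has sup norm at most $C_\epsilon/L$ and $\ell^2$ norm at most $C_\epsilon\sqrt{n/L}$.*
3. $\|y-\bar Ty\|_\infty\le C\epsilon$.

*Proof.* By (2.3), $1-\bar g$ takes values in $[0,1]$ and has mean $O(\epsilon)$. This gives (1).

The sup bound in (2) follows from (2.6). It also shows that $g$ has bounded mean. At most $C(1+L/|k|)$ lines pass within $1/3$ of $k\ne0$, so $0\le g\le Cn/L$. Parseval's identity now gives the $\ell^2$ bound.

For (3), replacing $\bar g$ by $\chi(k/n)$ costs at most $C_\epsilon\|y\|_2/n\le C_\epsilon n^{-1/2}$. The multiplier $1-\chi$ corresponds to the operator $B_0+B_1+B_2-B_2B_1$. Here $B_0$ is convolution on $\mathbb Z^2$ with $\epsilon^2\check\varphi(\epsilon z_1)\check\varphi(\epsilon z_2)$. For $i=1,2$, $B_i$ is convolution along the $i$-th axis with $\epsilon(-1)^j\check\varphi(\epsilon j)$.

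Counting the pixels of $S$ in discs gives $\|B_0y\|_\infty\le C\epsilon$. By convexity, $y$ changes value $O(1)$ times per period along each row and column. The sequence $\epsilon(-1)^j\check\varphi(\epsilon j)$ sums to $b(0)=0$, and its sum over $j\ge j_0$ is $O(\epsilon(1+\epsilon|j_0|)^{-2})$. Summation by parts gives $\|B_iy\|_\infty\le C\epsilon$ for $i=1,2$. Finally, $B_2$ is bounded on $\ell^\infty$ uniformly in $\epsilon$. ∎

## 3 The Aliasing Error of a Digitized Edge

### 3.1 A Nonresonance Lemma

An *edge curve* is $\Gamma(t)=\zeta+n'\gamma(t/n')$, where $\gamma$ is one of the $\gamma_i$ and $|\zeta|+|n'-n|\le C$. We have $|\Gamma^{(j)}|\le Cn^{1-j}$ for $j\ge1$, and $\Gamma',n\Gamma''$ form a uniformly nondegenerate basis.

Fix $x\in\mathbb R^2$ and $m\in\mathbb Z^2$. Put $z=\Gamma-x$ and $W=z\times\Gamma'$. For $l\in\mathbb Z$, define
$$\Phi_l=2\pi m\cdot\Gamma+2Ll\arg z,\qquad\Pi_l=|z|^2\Phi_l'=2\pi|z|^2\,m\cdot\Gamma'+2Ll\,W.$$
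Then $\Pi_l$ is a trigonometric polynomial in $t/n'$ of degree at most $3d$.

A *piece at distance* $D\ge r_0$ is an interval $J$ of length $c_0\min(D,n)$ on which $D/2\le|z|\le3D$. Here $c_0$ is a small fixed constant. On a piece we write $\kappa_l=(1+L|l|/D)(1+D/n)$.

**Lemma 3.1.** *If $(m,l)\ne(0,0)$, then on every piece $\max_J|\Pi_l|\ge c\,\kappa_l^{-C}D^2r_0/n$.*

The proof is given in Appendix A.

### 3.2 The Oscillatory Integrals

Set $\delta_n=\Lambda^{-1/(12d)}\log^2n$ and $w_x=(1+|x|/n)^{-3}$. We call a function $\varrho(t)$ *admissible* if it is bounded, has bounded variation over a period, and vanishes where $|z(t)|<r_0$. The bounds must be independent of $n$ and $x$.

**Lemma 3.2.** *For admissible $\varrho$, uniformly in $m$ and $x$,*
$$\sum_{l:\ (m,l)\ne(0,0)}\Big|\int\varrho(t)\,a_l(z(t))\,e^{i\Phi_l(t)}dt\Big|\le C\|F\|\,\delta_nw_x.$$

*Proof.* Normalize $\|F\|=1$. Split the period into the sets $\{D\le|z|<2D\}$ with $D=2^jr_0$. Only $O(\log n)$ of them are nonempty, and these satisfy $1+D/n\ge c(1+|x|/n)$. Each has $O(1)$ components and is covered by $O(1)$ pieces. So it suffices to bound the sum over one piece $J$ by $C\Lambda^{-1/(12d)}(1+D/n)^{-3}\log n$.

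Let $X_l(\lambda)=\{t\in J:|\Pi_l|\le\lambda D^2\}$. Its complement in $J$ splits into $O(1)$ intervals on which $\Phi_l'$ is monotone and $|\Phi_l'|\ge\lambda/9$. By (2.5) and (c), the $l$-th integral over $J$ is at most
$$CD^{-1}\kappa_l^{-M}\big(\lambda^{-1}+|X_l(\lambda)|\big). \tag{3.1}$$
Take $\lambda=n^{-1/2}$. The terms containing $\lambda^{-1}$ sum to at most
$$C\sqrt n\,(D^{-1}+L^{-1})(1+D/n)^{-3}\le C\Lambda^{-1/2}(1+D/n)^{-3}.$$

For the other terms, put $\lambda^*=r_0/n=\Lambda^{1/2}\lambda$. We claim that
$$|X_l(\lambda)|\le C\kappa_l^{C}\Lambda^{-1/(12d)}|X_l(\lambda^*)|. \tag{3.2}$$
Let $\lambda_l=c\kappa_l^{-C}\lambda^*\le\lambda^*$ be the level given by Lemma 3.1. If $\lambda\le\lambda_l$, apply (2.1) with $a=\lambda D^2$ and $b=\lambda_lD^2$. If $\lambda>\lambda_l$, the factor in (3.2) is at least one, and $X_l(\lambda)\subset X_l(\lambda^*)$.

For fixed $t$, the numbers $\Pi_l(t)$ form an arithmetic progression with difference $2LW(t)$. Hence
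$$\sum_l(1+L|l|/D)^{-2}1_{X_l(\lambda^*)}(t)\le C+C\frac DL\min\Big(1,\frac{\lambda^*D}{|W(t)|}\Big). \tag{3.3}$$
Since $W'=z\times\Gamma''$, we have $|W|+n|W'|\ge cD$ on $J$. The sublevel sets of $|W|$ have $O(1)$ components, so
$$|\{t\in J:|W|\le sD\}|\le Csn\qquad\text{for all }s>0.$$
The minimum in (3.3) therefore has integral at most $C\lambda^*n\log n\le CL\log n$. So the left side of (3.3) has integral at most $CD\log n$.

Insert this bound and (3.2) into (3.1), with $M$ large enough to absorb $\kappa_l^C$. ∎

### 3.3 The Sum over Pixels

**Proposition 3.1.** $\|(T-\bar T)y\|_\infty\le C_\epsilon/\log n$.

*Proof.* **Step 1: one shape.** For one set $E=nE_i$ and real $x'\in\mathbb R^2$, consider the vector
$$(1_E(x'+e_1)-1_E(x'),\ 1_E(x'+e_2)-1_E(x')).$$
Let $Y(x')$ be its normalization, with $Y=0$ where it vanishes. Then $Y$ is supported within distance $1$ of $\partial E$. It is locally constant off the three curves $\partial E$, $\partial E-e_1$ and $\partial E-e_2$.

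The field $y$ is a signed sum of these fields, except at $O(1)$ pixels near crossings. By Lemma 2.1(2), those pixels contribute $O_\epsilon(1/L)$. Let $\mathcal E=G_F-\bar G_F$, with $F$ from (2.4). Since $w_x$ is summable over translates by $n\mathbb Z^2$, it suffices to prove
$$\Big|\sum_{x'\in\mathbb Z^2}\mathcal E(x'-x)Y(x')\Big|\le C_\epsilon w_x/\log n. \tag{3.4}$$

**Step 2: smoothed curves.** Let $\psi\ge0$ be a smooth bump of integral one, supported in the unit disc and positive on the closed disc of radius $1/2$. Put $\psi_\eta=\eta^{-2}\psi(\cdot/\eta)$. Let $\mu$ be the measure $\varrho\,dt$ on an edge curve, with $\varrho$ admissible.

For any $F$ of our class, Poisson summation gives
$$\sum_{x'\in\mathbb Z^2}G_F(x'-x)(\psi_\eta*\mu)(x')=\sum_{m\in\mathbb Z^2}\int G_{F_m}(z(t))\,\mathrm e(m\cdot\Gamma(t))\,\varrho(t)\,dt,$$
where
$$F_m(\alpha,s_1,s_2)=\int F\big(\alpha,\,s_1+\omega_\alpha\cdot\xi,\,s_2+\omega_\alpha^\perp\cdot\xi/n\big)\psi_\eta(\xi)\,\mathrm e(m\cdot\xi)\,d\xi.$$
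The same identity holds with $\bar G$ in place of $G$. Integration by parts gives $\|F_m\|\le C_F(1+\eta|m|)^{-3}$.

By Lemma 3.2, both sums equal
$$\int\bar G_{F_0}(z(t))\varrho(t)\,dt+O(\eta^{-2}\delta_nw_x).$$
By (2.5), this main term is $O(w_x\log n)$.

We use this twice. For $F$ in (2.4), subtracting the two sums gives
$$\Big|\sum_{x'}\mathcal E(x'-x)(\psi_\eta*\mu)(x')\Big|\le C_\epsilon\eta^{-2}\delta_nw_x. \tag{3.5}$$
Next, choose a Schwartz majorant $F^+\ge|F|$, so that $|\mathcal E|\le G_{F^+}+\bar G_{F^+}$. For $\mu\ge0$, adding the two sums gives
$$\sum_{x'}|\mathcal E(x'-x)|(\psi_\eta*\mu)(x')\le C_\epsilon(\log n+\eta^{-2}\delta_n)w_x. \tag{3.6}$$

**Step 3: the smoothed field.** Let $Y^{\rm far}$ equal $Y$ outside the disc $B(x,r_0)$, and zero inside. Fix an interior point $o$ of $E_i$. The edge curves $no+(n+s)(\gamma_i-o)$, $|s|\le C$, foliate a set containing the support of $Y$. In these coordinates, $dx'=|(\gamma_i-o)\times\gamma_i'|\,dt\,ds$.

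Two distinct homothetic strictly convex curves meet in at most two points, and an edge curve meets the circle $\partial B(x,r_0)$ in $O(1)$ points. So for $s\neq0$, $Y^{\rm far}$ has $O(1)$ jumps along each leaf. Thus each component of $Y^{\rm far}dx'$ is an integral over $|s|\le C$ of measures as in Step 2. Consequently (3.5) holds with $\psi_\eta*Y^{\rm far}$ in place of $\psi_\eta*\mu$.

**Step 4: removing the smoothing.** Let $\eta\le1/4$. In the disc $B(x,r_0+1)$, the bounded field $Y-\psi_\eta*Y^{\rm far}$ is nonzero at $O(r_0)$ pixels, and only if $|x|\le Cn$. By (2.6), these pixels contribute $O_\epsilon(w_xr_0/L)=O_\epsilon(\Lambda^{-1/2}w_x)$.

Outside that disc, the difference vanishes unless $x'$ is within $\eta$ of one of the three curves in Step 1. Hence it is bounded by
$$C\eta\sum_{j=0}^2(\psi_{4\eta}*\mu_j)(x'),$$
where the $\mu_j$ are the measures $dt$ on those curves, restricted to the outside of $B(x,r_0)$.

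By (3.5) and (3.6), the left side of (3.4) is at most
$$C_\epsilon\big(\Lambda^{-1/2}+\eta\log n+\eta^{-2}\delta_n\big)w_x.$$
Since $\Lambda\ge(\log n)^{84d}$, we have $\delta_n\le(\log n)^{-5}$. The choice $\eta=(\log n)^{-2}$ proves (3.4). ∎

## 4 The Main Results on Recovery and Linear Convergence

### 4.1 Two Inequalities on the Null Space

Let $\Delta_x=\{x,x+e_1,x+e_2\}$. Any two points $z,z'\in\Delta_x$ satisfy $|w(z)-w(z')|\le\sqrt2|\mathcal Kw(x)|$. Let $Z$ be the set of pixels within distance $2$ of $\bigcup_in\partial E_i$. It contains $\Delta_x$ for every $x\in S$.

**Lemma 4.1.** *From each $z\in Z$, with at most $C$ exceptions, there is a path $z=z_0,z_1,\dots,z_{\lfloor cn\rfloor}$ whose consecutive points lie in a common $\Delta_x$ with $x\notin S$. All these paths together visit each pixel at most $C$ times.*

The proof is given in Appendix B.

**Lemma 4.2.** *There is $C_0$, depending only on $U$, such that every $h\in V$ satisfies*
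$$\|h\|_1\le C_0\|h_{S^c}\|_1,\qquad\|h\|_2^2\le C_0\frac nL\|h_{S^c}\|_2^2.$$

*Proof.* Write $h=\mathcal Kw$ with $w\in\ker A$. Let $S_0$ consist of those $x\in S$ for which $\Delta_x$ contains an exceptional pixel, so $|S_0|\le C$. Along a path with triangles $\Delta_{x_t}$, for $1\le\ell\le cn$,
$$|w(z)|\le\frac1\ell\sum_{t<\ell}|w(z_t)|+\sqrt2\sum_{t<\ell}|h(x_t)|.$$
Summing over the paths gives, for $p=1,2$,
$$\|h_{S\setminus S_0}\|_p^p\le C\ell^{-1}\|w\|_p^p+C\ell^{p-1}\|h_{S^c}\|_p^p. \tag{4.1}$$

Every $k$ with $|k|\le L/5$ is within $\pi/10<1/3$ of a line, so $\hat w(k)=0$. Fix a Schwartz function $\Psi\ge0$ on $\mathbb R^2$ with $\int\Psi=1$, $\Psi(0)>0$, and spectrum in the disc of radius $1/5$. Convolution with the probability kernel $(L/n)^2\Psi(Lz/n)$ annihilates $w$. This kernel has first moment $O(n/L)$, so
$$\|w\|_1\le C(n/L)\|h\|_1. \tag{4.2}$$

A smooth cutoff to frequencies $|k|\le R$, where $1\le R\le2n$, has a kernel whose absolute sum over any translate of $S$ is $O(R/n)$. By the Schur test, $\sum_{|k|\le R}|\widehat{h_S}(k)|^2\le C(R/n)\|h_S\|_2^2$. Also $|\hat w(k)|\le n|\hat h(k)|/(4|k|)$. Summing over dyadic $R\ge L/5$ gives
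$$\|w\|_2^2\le C(n/L)\|h_S\|_2^2+C(n/L)^2\|h_{S^c}\|_2^2. \tag{4.3}$$

For $x\in S_0$, use $h=(I-\bar T)h-(T-\bar T)h$, which follows from (2.2). Lemma 2.1 and $|S|\le Cn$ give
$$|h(x)|\le(C\epsilon+C_\epsilon/L)\|h\|_1,$$
$$|h(x)|\le C\sqrt\epsilon\,\|h\|_2+C_\epsilon\Lambda^{-1}\|h_S\|_2+C_\epsilon\sqrt{n/L}\,\|h_{S^c}\|_2.$$

Take $\ell=\lceil Bn/L\rceil$ in (4.1). Choose $B$ large, then $\epsilon$ small, then $n$ large. With (4.2) and (4.3), we obtain
$$\|h_S\|_p^p\le\tfrac12\|h\|_p^p+C(n/L)^{p-1}\|h_{S^c}\|_p^p,\qquad p=1,2.$$
Both inequalities follow. ∎

### 4.2 The Proof of Exact Recovery

*Proof of Theorem 1.1(1).* With $C_0$ fixed, choose a new $\epsilon$ and then $n$ large, so that Lemma 2.1(3) and Proposition 3.1 give $\|y-Ty\|_\infty\le1/(2C_0)$. For $h\in V$, (2.2) and Lemma 4.2 imply
$$|\langle y,h\rangle|=|\langle y-Ty,h\rangle|\le\tfrac12\|h_{S^c}\|_1. \tag{4.4}$$
For feasible $u$, put $h=\mathcal K(u-u_*)\in V$. By convexity,
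$$\|u\|_{TV}-\|u_*\|_{TV}\ge\langle y,h\rangle+\|h_{S^c}\|_1\ge\frac{\|h\|_1}{2C_0}.$$
Since $0\in\Omega$, $h=0$ forces $u=u_*$. ∎

By (4.4) and the Hahn–Banach theorem, there is also an exact certificate $\bar p$ with
$$\bar p\in V^\perp,\qquad\bar p=y\ \text{ on }S,\qquad|\bar p|\le\tfrac12\ \text{ off }S. \tag{4.5}$$

### 4.3 Failure Below $\sqrt n$ Lines

*Proof of Theorem 1.1(2).* We blur a flat part of an edge, using only unobserved frequencies. Write $j=x_1-x_2$.

**Step 1: a flat part.** Take a point maximizing $x_1-x_2$ over $\bigcup E_i$. By transversality it belongs to exactly one $E_i$, and by scaling we may assume $c_i=1$.

Near this point, $nE_i=\{j\le J(x_1+x_2)\}$ with $J$ concave. On an interval of length $c\sqrt n$ starting at its maximum point, $J$ decreases by less than one. So $\lfloor J\rfloor$ is constant on half of this interval. After an integer translation, $u_*=1_{\{j\le0\}}$ on the disc $B(0,r+1)$, with $r=c_1\sqrt n$.

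**Step 2: a descent profile.** Let $\beta^0$ be a wide, finitely supported, nonnegative bump on $\mathbb Z$ of mass one. Let $\rho_j=\delta\check\varphi(\delta j)$ and $\beta=\beta^0+\rho-\rho*\beta^0$. Then $\hat\beta=1$ near $0$, and $\|\rho-\rho*\beta^0\|_1\to0$ as $\delta\to0$. So we can arrange
$$\|\beta\|_1\le1.1,\qquad2|\beta_0|+\sum_j|\beta_j-\beta_{j-1}|\le0.1.$$

Let $H$ be the rapidly decaying sequence with $H(j)-H(j+1)=b_j:=\beta_j-1_{\{j=0\}}$. Its Fourier transform vanishes near $0$. The image $H(x_1-x_2)$ has gradient $(-b_j,b_{j-1})$. The derivative of the TV norm at $1_{\{j\le0\}}$ in this direction is, per row,
$$2b_0+\sum_{j\ne0,1}\sqrt{b_j^2+b_{j-1}^2}\le-2+1.1\sqrt2+0.1<-0.3. \tag{4.6}$$

**Step 3: localization.** Let $\ell=r/B$ and $w^0(x)=H(x_1-x_2)\Psi(x/\ell)$, with $\Psi$ from the proof of Lemma 4.2. Let $w$ be the $n$-periodization of $w^0$.

The derivative of the TV norm at $u_*$ in the direction $w$ is $\sum_x\mathcal D_x(\mathcal Kw(x))$. Here $\mathcal D_x(h)=y(x)\cdot h$ on $S$ and $\mathcal D_x(h)=|h|$ off $S$. Each $\mathcal D_x$ is sublinear and 1-Lipschitz. So the derivative is at most $\sum_{x\in\mathbb Z^2}\mathcal D_x(\mathcal Kw^0(x))$, with $\mathcal D_x$ extended periodically.

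Replacing $\mathcal Kw^0$ by $\Psi(x/\ell)(-b_j,b_{j-1})$ costs $O(1)$. Replacing $u_*$ by the half-plane outside $B(0,r)$ costs $O(\ell/B+1)$. Moreover,
$$\sum_{x_1-x_2=j}\Psi(x/\ell)=c_\Psi\ell+O(1+|j|),\qquad c_\Psi=\int\Psi(s,s)\,ds>0.$$
By (4.6), the derivative is at most $-0.3c_\Psi\ell+C\ell/B+C$. This is negative for a large fixed $B$ and large $n$.

**Step 4: feasibility.** If $\hat w(k)\ne0$, then modulo $\mathbb Z^2$ the point $k/n$ is within $1/\ell$ of some $(\xi,-\xi)$ with $c\le|\xi|\le1/2$. Allowing for wrap-around at the corners, $k/n$ is within $C/\ell$ of one of the two diagonals, and $|k|\ge cn$.

If $4\nmid L$, every sampled line makes an angle of at least $\pi/(4L)$ with both diagonals. So $k$ is at distance at least $n(c/L-C/\ell)$ from the lines. This exceeds $1$ when $L$ is at most a small multiple of $\sqrt n$. Hence $w\in\ker A$, and $u_*+tw$ is feasible with smaller TV norm for small $t>0$. ∎

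### 4.4 The Rate of ADMM

*Proof of Theorem 1.2.* **The angle.** The lower bound in (1) is the second inequality of Lemma 4.2. For the upper bound,
$$\sin^2\theta_1\le\frac{\|Qv_*\|_2^2}{\|v_*\|_2^2}\le\frac Cn\sum_{k\in\Omega}|\hat v_*(k)|^2.$$
For a line with direction $\omega$, let $n_s$ be the number of $x\in S$ with $\lfloor\omega\cdot x\rfloor=s$. Majorize the indicator of the sampled strip by a smooth product of bumps in $k\cdot\omega/n$ and $k\cdot\omega^\perp$. Its kernel is the periodization of a function bounded by
$$Cn^{-1}(1+|\omega\cdot z|)^{-2}(1+|z|/n)^{-3}.$$
By Young's inequality, the strip contributes at most $Cn^{-1}\sum_sn_s^2$ to the sum over $\Omega$.

Positive curvature gives $n_s\le C\sum_{s'}\sqrt{n/(1+|s-s'|)}$, where $s'$ runs over the extreme values of $\omega\cdot x$ on the curves $n\partial E_i$. So each line contributes $O(\log n)$, which proves (1).

**A descent inequality.** For an iterate $q$ with successor $q^+$, put $v=S_\tau(q)$, $p=(q-v)/\tau\in\partial\|v\|_1$ and $a=v-v_*$. By (1.2),
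$$r:=q-q^+=Qa+\tau Pp.$$
By uniqueness of the minimizer, $\mathrm{Fix}=v_*+\tau\mathcal C$ with $\mathcal C=V^\perp\cap\partial\|v_*\|_1$. For $\tilde q=v_*+\tau\tilde p\in\mathrm{Fix}$, expanding the squares gives
$$\|q^+-\tilde q\|_2^2=\|q-\tilde q\|_2^2-\|r\|_2^2-2\tau\langle a,p-\tilde p\rangle.$$
Each pixel contributes a nonnegative amount to the inner product. A pixel of $S$ contributes at least $\frac12|v_*||p-y|^2$, and $|v_*|\ge c$ on $S$. Therefore
$$\operatorname{dist}(q^+,\mathrm{Fix})^2\le\operatorname{dist}(q,\mathrm{Fix})^2-\mathcal R,\qquad\mathcal R:=\|r\|_2^2+c\tau\|(p-y)_S\|_2^2. \tag{4.7}$$

**An error bound.** Let $p'$ be the projection of $p$ onto $\mathcal C$. By (4.5), $V^\perp$ meets the relative interior of $\partial\|v_*\|_1$. So $p-p'=h+\zeta$, where $h\in V$ and $\zeta$ is in the normal cone of $\partial\|v_*\|_1$ at $p'$. Suppose that, for some $\sigma\ge1$,
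$$\|a\|_2\le\sigma\|r\|_2,\qquad\|\zeta\|_2\le\sigma\|Q\zeta\|_2. \tag{4.8}$$
Since $Q\zeta=Q(p-p')$, both $\|\zeta\|_2$ and $\|h\|_2$ are at most $2\sigma\|p-p'\|_2$. Since $|p|\le1$,
$$\|p-p'\|_2^2\le\langle h,Pp\rangle+\langle\zeta_S,(p-y)_S\rangle.$$
It follows that
$$\operatorname{dist}(q,\mathrm{Fix})^2\le(\|a\|_2+\tau\|p-p'\|_2)^2\le C\sigma^2(1+\tau)\mathcal R.$$
With (4.7), the distance contracts by a factor $1-c/(\sigma^2(1+\tau))$. It remains to verify (4.8).

**The local rate.** Near an interior limit, both $a$ and $\zeta$ are supported on $S$. So (4.8) holds with $\sigma=1/\sin\theta_1$, and (3) follows from (1).

**The global rate.** Apply Lemma 4.2 to $P\xi$ and use $\|\cdot\|_1\le n\|\cdot\|_2$. For every field $\xi$, this gives
$$\|\xi\|_2\le\|\xi\|_1\le C_0\|\xi_{S^c}\|_1+Cn\|Q\xi\|_2.$$
By (4.5),
$$\tfrac12\|\zeta_{S^c}\|_1\le\langle\zeta,p'-\bar p\rangle\le2n\|Q\zeta\|_2,$$
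$$\tfrac12\|a_{S^c}\|_1\le\langle a,p-\bar p\rangle\le(\|a\|_2/\tau+2n)\|r\|_2.$$
By nonexpansiveness, $\|a\|_2\le\|q_0-v_*-\tau\bar p\|_2\le(R+C+\tau)n$. Hence (4.8) holds at every iteration with $\sigma=C_{\tau,R}\,n$. This proves (2). ∎

## 5 Concluding Remarks

For phantoms satisfying Assumption 1.1, we have shown that $n^{1/2+o(1)}$ equispaced radial lines suffice for isotropic TV recovery, and that the exponent cannot be lowered. In this range, the convergence theory of ADMM needs no random sampling, and the angle $\theta_1$ is known a priori up to a logarithm.

Several questions remain open.

1. The power of the logarithm is far from optimized. Theorem 1.1(1) applies only at very large $n$ and does not certify the case $n=512$, $L=22$.
2. If $4\mid L$, the mask contains the diagonals and observes the perturbation of Section 4.3. We prove no lower bound for these $L$.
3. We do not claim that the global rate in Theorem 1.2(2) is sharp.
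4. Edges with inflection points and three-dimensional masks are not covered.

## Appendix

### A Proof of Lemma 3.1

Put $M=2\pi m$ and $K=2Ll$, so that $\Pi=\Pi_l=|z|^2M\cdot\Gamma'+KW$. Let $c_2$ be a small constant.

**Case 1: $D\le c_2n$ and $|K|\le c_2n$.** On $J$, direct differentiation gives
$$W''=\Gamma'\times\Gamma''+O(D/n^2),\qquad W'''=O(n^{-2}),$$
$$\Pi''=2|\Gamma'|^2M\cdot\Gamma'+O\Big(\frac{|M|D+|K|}n\Big),$$
$$n\Pi'''=6|\Gamma'|^2\,M\cdot n\Gamma''+O(|M\cdot\Gamma'|)+O\Big(\frac{|M|D+|K|}n\Big).$$
Since $\Gamma',n\Gamma''$ is a uniformly nondegenerate basis,
$$|M|\le C(|\Pi''|+n|\Pi'''|)+Cc_2(|M|+1).$$

If $m\ne0$, then $|\Pi''|+n|\Pi'''|\ge c$, and (b) gives $\max_J|\Pi|\ge cD^3/n$. If $m=0$, then $|\Pi''|=|KW''|\ge cL/n$, and (b) gives $\max_J|\Pi|\ge cD^2L/n$. Both bounds suffice, since $D,L\ge r_0$.

**Case 2: $\max(D,|K|)>c_2n$.** Now $|J|\ge cn/\kappa_l$. By (a), $\max_J|\Pi|\ge c\kappa_l^{-6d}\max|\Pi|$, where the last maximum is over a period. With $\xi=(x-\zeta)/n'$ and $K'=K/n'$,
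$$\Pi=n'^2\big(|\gamma-\xi|^2M\cdot\gamma'+K'(\gamma-\xi)\times\gamma'\big).$$

We claim that for every $\xi\in\mathbb R^2$, the linear map sending $(M,K')\in\mathbb R^3$ to the expression in parentheses is injective. If that expression vanishes, then
$$f(s)=M\cdot s+K'\arg(s-\xi)$$
is locally constant on the curve $\gamma$ with the point $\xi$ removed.

- If $\xi$ is inside or on the curve, one circuit changes $f$ by $2\pi K'$ or $\pi K'$. So $K'=0$, and then $M=0$.
- If $\xi$ is outside, $f$ is single-valued and harmonic near the convex body, and constant on its boundary. So $f$ is constant on the body, which again forces $M=0$ and $K'=0$.

The Gram determinant of this map in $L^2(0,2\pi)$ is therefore a positive polynomial in $\xi$. The norm of the map is $O((1+|\xi|)^2)$. By (d),
$$\max|\Pi|\ge cn^2(|M|+|K'|)(1+|\xi|)^{-C}.$$
Finally, $|M|+|K'|\ge cL/n\ge cr_0/n$, $1+|\xi|\le C\kappa_l$ and $D\le n\kappa_l$. ∎

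### B Proof of Lemma 4.1

Each path has a short first part that leaves the edge and a long second part.

**The second part.** At most two boundaries pass through any point, and they are transversal. For each choice of sides of these boundaries, some lattice vector therefore points strictly into the chosen sides.

By compactness, there are $c_1>0$ and a finite set of lattice vectors with the following property. For every point $z'$ within $c_1n$ of the curves $n\partial E_i$ and not on them, there is $f$ in the set such that, along $z'+tf$ for $0\le t\le c_1n$, the distance to each curve either increases at rate at least $c_1$ or stays above $c_1n$.

Let $C_1$ be an integer larger than $|f|_1+2$ for all these $f$. If the pixel $z'$ is at distance at least $C_1$ from all curves, join $z',z'+f,z'+2f,\dots$ by unit steps. This path stays more than distance $2$ from the curves, so it uses only triangles $\Delta_x$ with $x\notin S$.

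**The first part.** Let $z\in Z$ be within distance $2$ of $n\partial E_i$. Let $\rho$ be the signed distance to this curve, taken nonnegative on the side containing $z$. Points of the curve count as inside. Let $\nu=\nabla\rho(z)$.

Call $z$ exceptional if it is within $C_2$ of a crossing, or if $|\nu\cdot f|\le C_2/n$ for some $f\in\{e_1,e_2,e_1-e_2\}$. By positive curvature, there are $O(1)$ exceptional pixels.

For nonexceptional $z$, let $\Delta$ be the triangle in which $z$ is the vertex minimizing the inner product with $\nu$. Let $z+f_1$ be the maximizing vertex, so $\nu\cdot f_1\ge1/\sqrt2$. For $0\le t\le2C_1$, every vertex $z'\ne z$ of $\Delta+tf_1$ satisfies
$$\rho(z')\ge\rho(z)+\nu\cdot(z'-z)-CC_1^2/n>0,$$
provided $C_2$ is large. For such $C_2$, the other curves are also far from these triangles. So $z,z+f_1,\dots,z+2C_1f_1$ is a permitted path. It ends at distance at least $C_1$ from all curves, and we continue it with the second part.

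**Overlap.** The first parts have bounded length, so they have bounded overlap. Suppose a second part with vector $f$ visits a given pixel. Then its starting pixel $z$ lies in a strip of bounded width parallel to $f$. It is also near a point of a curve whose normal satisfies $|\nu\cdot f|\ge c$. The portion of a convex curve with these two properties has bounded length. Hence only $O(1)$ paths visit the pixel, each a bounded number of times. ∎

## References

1. B. Adcock, N. Dexter, Q. Xu, Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging, arXiv:2009.08555.
2. G. S. Alberti, A. Felisi, M. Santacesaria, S. I. Trapasso, Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform, arXiv:2302.03577.
3. C. Boyer, J. Bigot, P. Weiss, Compressed sensing with structured sparsity and structured acquisition, arXiv:1505.01619.
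4. E. Candès, J. Romberg, T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, IEEE Trans. Inform. Theory 52 (2006).
5. L. Condat, Discrete total variation: new definition and minimization, SIAM J. Imaging Sci. 10 (2017).
6. L. Demanet, X. Zhang, Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit, Math. Comp. 85 (2016).
7. L. Ding, H. Lu, J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054.
8. C. Dossal, V. Duval, C. Poon, Sampling the Fourier transform along radial lines, arXiv:1612.06752.
9. E. Gil Torres, M. Jacobs, X. Zhang, Asymptotic linear convergence of ADMM for isotropic TV norm compressed sensing, arXiv:2505.01240.
10. D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inform. Theory 57 (2011).
11. L. Hörmander, On the division of distributions by polynomials, Ark. Mat. 3 (1958).
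12. J. S. Jørgensen, E. Y. Sidky, How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT, arXiv:1412.6833.
13. A. Katsevich, Analysis of view aliasing for the generalized Radon transform in $\mathbb R^2$, arXiv:2302.01412.
14. F. Krahmer, R. Ward, Stable and robust sampling strategies for compressive imaging, arXiv:1210.2380.
15. J. Liang, J. Fadili, G. Peyré, Local convergence properties of Douglas–Rachford and ADMM, arXiv:1606.02116.
16. P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979).
17. F. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, St. Petersburg Math. J. 5 (1994).
18. J. Peña, J. C. Vera, L. F. Zuluaga, Linear convergence of the Douglas–Rachford algorithm via a generic error bound condition, arXiv:2111.06071.
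19. C. Poon, On the role of total variation in compressed sensing, arXiv:1407.5339.
20. P. Stefanov, The Radon transform with finitely many angles, arXiv:2208.05936.
21. E. M. Stein, Harmonic Analysis, Princeton University Press, 1993.
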